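# Minimax regret for the coalition gain in Online Auctions, without unimodality

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform running $N$ advertising campaigns must repeatedly decide how many of them enter a second-price auction against $p$ competitors. Values are drawn from an unknown distribution, and only the platform's winning bids are observed. Baudry, Richard, Cherifa, Calauzènes and Perchet (2024) cast this task as a structured bandit. They obtained a worst-case regret of $\widetilde{\mathcal O}(\sqrt{NT})$, and a horizon-independent regret when the reward is unimodal. We present an anytime algorithm, Optimistic-Bands (`OB`), that improves both guarantees. **1.** Its regret is $\mathcal O(\sqrt T+\log\log(e+N/p))$ for every value distribution, with an absolute constant. A matching lower bound determines the minimax rate for all $N\ge100p$. **2.** Its regret is bounded in $T$ *without* unimodality, which was conjectured to be necessary. The bound is $\widetilde{\mathcal O}((1+N/p)/\Delta)$, where $\Delta$ is the smallest gap, and we show that the factor $N/p$ is unavoidable. **3.** Under unimodality, one additional elimination rule gives $\widetilde{\mathcal O}(1/\Delta)$, with no polynomial dependence on $N$. Along the way we prove a sub-Gaussian bound for reward estimates, which answers another question left open in that work.

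## 1 Introduction

In display advertising, a demand-side platform buys impressions for many campaigns at once. Under privacy restrictions it has to choose the campaigns that enter an auction before it sees their values. Entering more campaigns makes a win more likely, but they then bid against each other and raise the price. Baudry et al. [4] modelled the repeated version of this trade-off as a bandit problem whose arms are the possible numbers of entrants. Their guarantees grow polynomially with the size of the coalition, and the strongest ones need a unimodal reward. This leaves a basic question: *how much do the size of the coalition and the shape of the reward really cost the learner?* We answer it with upper and lower bounds.

**Problem statement** At each round $t$, the learner sends $n_t\in[N]=\{1,\dots,N\}$ bidders to a second-price auction with $p\ge1$ other bidders. Both $N$ and $p$ are known. The learner observes whether the coalition won and, only in that case, the winning bid.

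**Assumption 1.** *Values are independent across bidders and rounds, with a common unknown c.d.f. $F$ supported on $[0,1]$. Bids are truthful, and ties are broken uniformly at random.*

Let $r(n)$ be the expected gain of the coalition (value minus price if it wins, zero otherwise) when it sends $n$ bidders. Put $r^*=\max_n r(n)$ and $\Delta_n=r^*-r(n)$, and let $n^*$ be the largest optimal arm. The regret is
$$\mathcal R_T=\mathbb E\sum_{t\le T}\Delta_{n_t}.$$
We exclude the trivial case where all arms are optimal, and write $\Delta=\min\{\Delta_n:\Delta_n>0\}$. The letters $C,c$ denote positive absolute constants that may change from line to line. The notation $\widetilde{\mathcal O}$ hides logarithms of its argument and of $N$.

**Related works** To our knowledge, the best guarantees for this problem are those of Local-Greedy (`LG`) and Greedy-Grid (`GG`) in [4], recalled in Table 1. Without unimodality, [4] gives a problem-dependent bound that grows like $\log T$, and conjectures that constant regret requires unimodality. We take from that paper the integral formula for $r$, the power estimates, the geometric grouping of arms, and the idea of estimating other arms from a well-sampled leader. Confidence bands are also transferred between order statistics in [15], for multi-unit auctions.

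Bounded regret is a known phenomenon in structured bandits [12, 10]. In particular, it can occur when the optimal arm identifies the unknown parameter [9]. Our horizon-independent bound uses that principle in a nonparametric model, where identification can be very slow and its cost has to be quantified.

Several of our tools are classical. The arcsine transformation stabilizes the binomial variance [1]. Confidence widths of the form $\sqrt{\log(t/s)/s}$ come from `MOSS` and its anytime version [2, 7]. Indices that adapt to the variance appear in [3, 6], and regret governed by a norm of the rewards rather than by the number of arms appears in [5]. We use noisy binary search [11] as a black box, in the form proved in [8]. It was applied to c.d.f. estimation in [14].

Table 1: Regret guarantees. In [4], $\mathcal S$ is a grid of $\mathcal O(\log N)$ arms, and $\mathcal B^\star$ is the grid cell of $n^*$, whose size can be of order $N$. Also, $\Delta_{\rm loc}=\min_n|r(n+1)-r(n)|$ and $\widetilde{\mathcal O}_N(x)=\widetilde{\mathcal O}((N^6\vee x)\wedge N^2x)$. The lower bounds hold for $N\ge100p$, the second one for small $\Delta$.

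| Algorithm | Unimodality | Problem-independent | Problem-dependent |
|---|---|---|---|
| `LG` [4] | needed | none in general | $\widetilde{\mathcal O}_N\big(\sum_n\Delta_n/\Delta_{\rm loc}^2\big)$ |
| `GG` [4] | needed | $\widetilde{\mathcal O}\big(\sqrt{(\log N+\lvert\mathcal B^\star\rvert)T}\big)$ | $\widetilde{\mathcal O}_N\big(\sum_{\mathcal B^\star}1/\Delta_n+\sum_{\mathcal S}\Delta_n/\Delta_{\rm loc}^2\big)$ |
| `GG-NU` [4] | not needed | as for `GG` | $\widetilde{\mathcal O}_N\big(\sum_{\mathcal B^\star}1/\Delta_n+\sum_{\mathcal S}\log(T)/\Delta_n\big)$ |
| `OB` (this paper) | not needed | $\mathcal O(\sqrt T+\log\log(e+N/p))$ | $\widetilde{\mathcal O}((1+n^*/p)/\Delta)$ |
| `OB-U` (this paper) | needed | as for `OB` | $\widetilde{\mathcal O}(1/\Delta)$ |
| Lower bound (this paper) | not assumed | $\Omega\big(T\wedge(\sqrt T+\log\log(e+N/p))\big)$ | $\Omega(N/(p\Delta))$ |

**Outline and contributions.** Section 2 proves a sub-Gaussian bound for the estimates of [4] (Theorem 1). It also shows that the noise levels of geometric blocks of arms have a bounded *sum*, however many blocks there are (Lemma 2). Section 3 presents `OB`, its problem-independent and problem-dependent guarantees (Theorems 2 and 3), and the lower bounds (Theorem 4). Our regret bounds count all auctions, including the lost ones, which reveal no bid. Complete proofs are in the appendices.

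## 2 Estimating the reward function on the arcsine scale

### 2.1 Properties of the expected reward

By [4, Lemma 1],
$$r(n)=\int_0^1h_n(F(x))\,\mathrm dx,\qquad h_n(f)=nf^{n+p-1}(1-f).\tag{1}$$
By symmetry, arm $n$ wins with probability $\rho_n=n/(n+p)$, independently of the highest value, whose c.d.f. is $F^{n+p}$. We will use the bounds
$$0\le h_n(f)\le\rho_n,\qquad h_n(f)\le ye^{-y}\le\min(y,1/y)\quad\text{for }y=n(1-f).\tag{2}$$
The first holds because $h_n/\rho_n$ is a binomial probability, and the second because $p\ge1$. The following assumption is made only where it is explicitly mentioned.

**Assumption 2.** *The reward $r$ has a unique maximizer $n^*$. It is nondecreasing up to $n^*$ and nonincreasing afterwards.*

### 2.2 Estimation of powers of $F$

Suppose that arm $\ell$ has produced $M$ winning bids, with empirical c.d.f. $\widehat G$. Following [4], set
$$\widehat F=\widehat G^{1/(\ell+p)},\qquad \widehat r_\ell(n)=\int_0^1h_n(\widehat F(x))\,\mathrm dx,$$
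with $\widehat F\equiv1$ if $M=0$. We measure errors through
$$\theta_\ell(f)=\arcsin\big(f^{(\ell+p)/2}\big),\qquad d_\ell(f,g)=\sqrt{\rho_\ell}\,|\theta_\ell(f)-\theta_\ell(g)|.$$

**Lemma 1** (Pointwise deviations). *Fix $x\in[0,1]$ and $z\ge0$. For a fixed number $M$ of wins,*
$$\mathbb P\big(|\theta_\ell(\widehat F(x))-\theta_\ell(F(x))|\ge z\big)\le2e^{-Mz^2}.$$
*For a fixed number $s$ of plays,*
$$\mathbb P\big(\sqrt s\,d_\ell(\widehat F(x),F(x))\ge z\big)\le2e^{-z^2/3}.$$

### 2.3 Concentration of the reward estimates

**Theorem 1** (Sub-Gaussian concentration). *Let $\widehat r_\ell$ be computed from $M\ge1$ winning bids. For every $F$, with probability at least $1-\delta$, all arms $n$ with $\ell+p\le\frac32(n+p-1)$ simultaneously satisfy*
$$|\widehat r_\ell(n)-r(n)|\le\frac{3n}{\ell+p}\sqrt{\frac{2\log(3/\delta)}M}.$$

*Proof sketch (see Appendix A for all proofs of this section).* As a function of $\theta_\ell$, the integrand $h_n$ is Lipschitz with constant $3n/(\ell+p)$. Jensen's inequality carries the tail of Lemma 1 through the integral, so no discretization or union bound is needed. $\square$

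**Discussion** On the estimation neighborhoods of [4] one also has $\ell+p\ge(n+p)/2$, so the prefactor is at most $6$. Theorem 1 of [4] has an additional term, which can be of order $nM^{-2/3}$ up to logarithms. Lemma 3 there removes its factor $n$ when the quantile function is Lipschitz, and the general case is left open. Theorem 1 removes the whole term for every $F$.

**Summable noise levels** Partition $[N]$ into *blocks* $B_j=[b_j,b_{j+1})\cap[N]$, where the first block starts at $1$ and $b_{j+1}=\lceil5b_j/4\rceil$. Two arms of the same block have ratio less than $5/4$. A block is *high* if $b_j>40p$, and *low* otherwise. We number the high blocks $1,\dots,H$, so the low blocks have indices $j\le0$. There are at most $C\log(2N)$ blocks, and $H\le C\log(e+N/p)$. Define
$$v_j(f)=\begin{cases}\sqrt{b_j/(40p)}&j\le0,\\ \min(y,1/y)^{1/4}\ \text{ with }y=b_j(1-f)&j\ge1,\end{cases}\qquad\sigma_j=\int_0^1v_j(F(x))\,\mathrm dx.$$

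**Lemma 2** (Sensitivity within a block). *Let $n,\ell\in B_j$, $f,g\in[0,1]$ and $d=d_\ell(f,g)$. Then*
$$|h_n(g)-h_n(f)|\le4d,\tag{3}$$
$$|h_n(g)-h_n(f)|\le Cv_j(f)\,d+C\,\mathbb 1\{j\ge1\}\,d^{3/2}.\tag{4}$$
*Moreover, $\sigma_j\le1$ and $\sum_j\sigma_j\le C$.*

Informally, a value $x$ creates noise only for those high blocks whose arms have size about $1/(1-F(x))$. The blocks therefore share the unit length of the value range.

Distant arms can also be estimated, at a slower rate.

**Lemma 3** (Distant arms). *For all $n,\ell\in[N]$, with $\alpha_\ell(n)=\min\{1,\frac{n+p-1}{\ell+p}\}$,*
$$|\widehat r_\ell(n)-r(n)|\le2N^2\Big(\int_0^1|\theta_\ell(\widehat F(x))-\theta_\ell(F(x))|\,\mathrm dx\Big)^{\alpha_\ell(n)}.$$

## 3 Bandit algorithm

### 3.1 Optimistic-Bands (`OB`)

The algorithm performs a sequence of *operations*, each of which is an epoch or a search stage. An *epoch* of block $j$ plays a single arm of $B_j$, and the successive epochs of a block last $1,2,4,\dots$ rounds. Each estimate uses the data of one epoch only. Below, $t$ is the first round of the operation being chosen.

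**Optimistic index** Suppose that the last completed epoch of block $j$ has arm $\ell$, length $s$ and estimate $\widehat F$. Define the band
$$I_{j,t}(x)=\Big\{g\in[0,1]:d_\ell(g,\widehat F(x))\le3\sqrt{\log(3t/s)/s}\Big\}.$$
If the block has no completed epoch, take $I_{j,t}(x)=[0,1]$. The index of $n\in B_j$ is
$$U_t(n)=\int_0^1\min\Big\{Q_{j,t}(x),\ \max_{g\in I_{j,t}(x)}h_n(g)\Big\}\,\mathrm dx.$$
Here $Q_{j,t}$ is a *cap*. Put $T_0=H^4$. We set $Q_{j,t}\equiv1$ if $j$ is low or $t>T_0$. The other caps come from the search described next. The integrand is a step function, so the index is a finite sum.

**Search stages** At short horizons the learner cannot afford to visit every block. It locates the relevant ones using the following result.

**Fact 1** ([8, Theorem 1.1], with $\tau=1/2$ and $\varepsilon=1/6$). *Consider coins with unknown biases $0=\pi_0\le\pi_1\le\dots\le\pi_{H+1}=1$, and let $\delta\in(0,1/2)$. There is an algorithm that uses at most $C\log((H+2)/\delta)$ flips and, with probability at least $1-\delta$, returns $i\in\{0,\dots,H\}$ such that $\pi_i\le2/3$ and $\pi_{i+1}\ge1/3$.*

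A *search at $x$* runs this algorithm with $\delta=1/(4T_0^2)$. To flip coin $j\in[H]$, it plays arm $b_j$ and reports heads if the coalition wins with a bid above $x$. The biases
$$\pi_j=\rho_{b_j}\big(1-F(x)^{b_j+p}\big)$$
are nondecreasing in $j$, and the two extreme coins are simulated. Every search is padded with arbitrary plays to the same length $L\le C\log(H+2)$.

*Stage $q\ge0$* runs a search at each point $x_a=a2^{-q}$, $0\le a<2^q$, and obtains answers $i_a$. We also set $x_{2^q}=1$ and $i_{2^q}=H$. For high $j$ and $t\le T_0$, the last completed stage defines
$$Q_{j,t}(x)=4\,(4/5)^{\max\{0,\ i_a-j,\ j-i_{a+1}\}}\qquad\text{for }x\in[x_a,x_{a+1}).$$

**Elimination** The *leader* is a longest completed epoch among all blocks. Let $\ell$ be its arm, $s$ its length and $\widehat r_\ell$ its estimate. Put
$$\beta_t(n)=2N^2\Big(\frac{25\log(2Nt)}{s\rho_\ell}\Big)^{\alpha_\ell(n)/2}.$$
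Arm $n$ is *dismissed* if $\widehat r_\ell(n)+\beta_t(n)<\widehat r_\ell(\ell)-\beta_t(\ell)$. The other arms are *eligible*. This test is recomputed at each decision. Arm $\ell$ is always eligible, and all arms are eligible before the first epoch.

The variant `OB-U`, meant for Assumption 2, also declares $n$ ineligible when a dismissed arm lies between $\ell$ and $n$.

---
**Algorithm 1** Optimistic-Bands (`OB`)

**Input:** $N$, $p$

If $H\ge1$, run stage $0$ and set $q=0$.

**Repeat**, with $t$ the current round:

1. Choose an eligible arm $n$ that maximizes $U_t(n)$.
2. **If** $t\le T_0$ and $U_t(n)\le9\cdot2^{-q}$: run stage $q+1$, then increase $q$ by one.
3. **Else:** run the next epoch of the block of $n$, with arm $n$.

---

### 3.2 Regret upper bounds

**Theorem 2** (Problem-independent bound). *For all $N$, $p$, $F$ and $T\ge1$, `OB` satisfies*
$$\mathcal R_T\le C\Big(\sqrt T+\log\log(e+N/p)\Big).$$
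*Under Assumption 2, the same bound holds for `OB-U`.*

*Proof sketch (see Appendix B.3 for the detailed proof).* Underestimating the optimal arm costs $\mathcal O(\sqrt T)$. By (4), overestimating the arms of block $j$ costs $\mathcal O(\sigma_j\sqrt T)$, plus $\mathcal O(T^{1/4})$ if the block is high. The first terms sum to $\mathcal O(\sqrt T)$, and so do the second ones once $T>H^4$. Before that time, the caps make the second terms summable as well. Finally, unless $n^*$ is underestimated, the search stops at a resolution of order $r^*$. It thus lasts $\mathcal O(L/r^*)$ rounds, each costing at most $r^*$. $\square$

For a block that contains a suboptimal arm, let $\Delta_{(j)}$ be the smallest positive gap in that block.

**Theorem 3** (Problem-dependent bound). *For `OB` and any $F$, let $\kappa_j=\max\{1,\frac{n^*+p}{b_j+p}\}$. For `OB-U` under Assumption 2, let $\kappa_j=1$. Put $\Lambda_j=\min\{\log(3T),\kappa_j\log(2N/\Delta)\}$. In both cases,*
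$$\mathcal R_T\le C\log(H+2)+\frac C\Delta+C\sum_j\Lambda_j\Big(\frac{\sigma_j^2}{\Delta_{(j)}}+\Delta_{(j)}^{-1/3}\Big),\tag{5}$$
*where the sum is over the blocks that contain a suboptimal arm. In particular,*
$$\sup_T\mathcal R_T\le C\,\kappa\,\log\Big(\frac{2N}\Delta\Big)\Big(\frac1\Delta+\log^{3/2}(2N)\Big),\tag{6}$$
*with $\kappa=1+n^*/p$ for `OB`, and $\kappa=1$ for `OB-U` under Assumption 2.*

*Proof sketch (see Appendix B.4 for the detailed proof).* After a time polynomial in $N/\Delta$, the leader's arm is optimal with high probability. By Lemma 3, its data rule out the suboptimal arms of block $j$ from time $(2N/\Delta)^{C\kappa_j}$ onwards. This time can be exponential in $N$, but the optimistic index pays only its logarithm. $\square$

**Discussion** Theorem 2 removes the factor $\sqrt{\log N+|\mathcal B^\star|}$ and all hidden logarithms from the bound for `GG`. The size of the coalition remains only in an additive, doubly logarithmic term.

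Under Assumption 2, the gap $\Delta$ is attained at an arm adjacent to $n^*$. That arm belongs to $\mathcal B^\star\cup\mathcal S$, and $\Delta_{\rm loc}\le\Delta$. Hence the problem-dependent bounds for `LG` and `GG` in Table 1 are of the form $\widetilde{\mathcal O}_N(x)$ with $x\ge1/\Delta$. Up to logarithms, (6) replaces their sums over arms by the single term $1/\Delta$, and removes the powers $N^2$ and $N^6$ hidden in $\widetilde{\mathcal O}_N$. Without Assumption 2, (6) disproves the conjecture that constant regret requires unimodality.

### 3.3 Regret lower bounds

**Theorem 4** (Lower bounds). *Let $N\ge100p$, and consider any algorithm, possibly randomized.*

*(a) For every $T\ge1$,*
$$\sup_F\mathcal R_T\ge c\min\{T,\ \sqrt T+\log\log(e+N/p)\}.$$
*The same bound holds over Bernoulli distributions satisfying Assumption 2, with $\sqrt T/p$ in place of $\sqrt T$.*

*(b) For every $\Delta_0>0$ below a threshold that depends only on $N$ and $p$, there is an $F$ with $\Delta\ge\Delta_0$ such that*
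$$\sup_T\mathcal R_T\ge\frac{cN}{p\,\Delta_0}.$$

*Proof sketch (see Appendix C for the detailed proof).* With Bernoulli values, the learner must find one of about $\log(N/p)$ scales from feedback that takes three values. This gives the doubly logarithmic term. The other bounds are two-point arguments. For (b), the reward has two nearly equal peaks, and the large arms carry information of order at most $e^{-N/(2p)}$, relative to the small arms, about which peak is higher. $\square$

Since $\mathcal R_T\le T$, Theorems 2 and 4 show that for $N\ge100p$ the minimax regret is
$$\Theta\Big(\min\big\{T,\ \sqrt T+\log\log(N/p)\big\}\Big).$$
For fixed $p$, unimodality does not change this rate. It does change the best horizon-independent bound for small gaps, by a factor $N/p$ up to logarithms.

## 4 Conclusion

In the worst case, a large coalition is almost as easy to manage as a small one, because all scales of participation share one bounded range of values. Unimodality is not needed for bounded regret, and its role is to save a factor $N/p$ in that bound.

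A factor $\log(N/\Delta)$ remains between (6) and Theorem 4(b). We have not determined the sharp dependence on $N/p$ when the competition is much larger than the coalition. Our constants are not optimized, and we make no claim about empirical performance relative to `LG`.

# A Concentration bounds on reward estimates

In this appendix, $m=n+p$ and $k=\ell+p$.

## A.1 Proof of Lemma 1

For $\theta,\theta'\in[0,\pi/2]$, Jensen's inequality bounds the Bernoulli divergence:
$$\mathrm{kl}(\sin^2\theta',\sin^2\theta)\ge-2\log(\sin\theta\sin\theta'+\cos\theta\cos\theta')=-2\log\cos(\theta-\theta')\ge(\theta-\theta')^2.$$
The variable $M\widehat G(x)$ is binomial with parameters $M$ and $F(x)^k=\sin^2\theta_\ell(F(x))$. Chernoff's bound, applied to each tail, gives the first claim. That claim is trivial for $M=0$.

After $s$ plays, $M$ is binomial with parameters $s$ and $\rho_\ell$. Given $M$, the winning bids are i.i.d. with c.d.f. $F^k$. Deviations above $\pi/2$ are impossible, and $1-e^{-z^2}\ge z^2/3$ for $z\le\pi/2$. For such $z$,
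$$\mathbb E\,e^{-Mz^2}=\big(1-\rho_\ell(1-e^{-z^2})\big)^s\le e^{-s\rho_\ell z^2/3}.$$
Rescaling $z$ gives the second claim. $\square$

We record a consequence of Jensen's inequality. Suppose that $X(x)\ge0$ satisfies $\mathbb P(X(x)\ge z)\le2e^{-az^2}$ for all $x$ and $z\geq 0$. Then $\mathbb Ee^{aX(x)^2/2}\le1+\int_1^\infty2y^{-2}\,\mathrm dy=3$. Since $z\mapsto e^{az^2/2}$ is convex, the same moment bound holds for $\int_0^1X$. By Markov's inequality,
$$\mathbb P\Big(\int_0^1X(x)\,\mathrm dx\ge z\Big)\le3e^{-az^2/2}.\tag{7}$$

## A.2 Proof of Theorem 1

For $f\in(0,1)$, differentiation gives
$$S(f):=\frac{|h_n'(f)|}{\theta_\ell'(f)}=\frac{2n}k\,f^{m-1-k/2}\,|m(1-f)-1|\,\sqrt{1-f^k}.\tag{8}$$
Put $z=(m-1)(1-f)$. Then $|m(1-f)-1|=|z-f|\le\max(1,z)$. If $k\le\frac32(m-1)$, then $f^{m-1-k/2}\le f^{(m-1)/4}\le e^{-z/4}$. Since $\max(1,z)e^{-z/4}\le4/e<3/2$, we obtain
$$S(f)\le3n/k.\tag{9}$$
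Thus, for all the arms in the statement,
$$|\widehat r_\ell(n)-r(n)|\le\frac{3n}k\int_0^1|\theta_\ell(\widehat F(x))-\theta_\ell(F(x))|\,\mathrm dx.$$
The integral does not depend on $n$. Lemma 1 and (7) with $a=M$ conclude the proof. $\square$

## A.3 Proof of Lemma 2

We first check (9) for all $n,\ell\in B_j$.

- If $\ell\le n$ and $m\ge3$, then $k\le m\le\frac32(m-1)$.
- If $\ell>n$, then $n\ge5$, because the first four blocks are singletons. So $m\ge6$ and $k\le\frac54m\le\frac32(m-1)$.
- The remaining case is $n=\ell=p=1$, where (8) gives $S\le1$.

The Lipschitz constant of $h_n$ for $d_\ell$ is therefore at most
$$\frac{3n}{k\sqrt{\rho_\ell}}=3\,\frac n\ell\,\sqrt{\rho_\ell}\le4\sqrt{\rho_\ell}.$$
This proves (3). It also proves (4) for low blocks, since $\rho_\ell\le5b_j/(4p)$.

In a high block, $k\ge40$, $\frac45\le m/k\le\frac54$ and $\rho_\ell\ge40/41$. Hence $m-1-k/2\ge k/4+k/40$. Also $f^{k/40}\max(1,z)\le e^{-z/50}\max(1,z)\le C$. With $\theta=\theta_\ell(f)$, (8) yields
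$$S(f)\le C\big(f^k(1-f^k)\big)^{1/4}=C\sqrt{\sin\theta\cos\theta}.$$
The function $\sin\theta\cos\theta$ is $1$-Lipschitz. So between $f$ and $g$, the slope $S$ is at most
$$C\big(f^k(1-f^k)\big)^{1/4}+C|\theta_\ell(f)-\theta_\ell(g)|^{1/2}.$$
Let $y=b_j(1-f)$. Since $b_j\le k\le2b_j$, we have $f^k\le e^{-y}\le1/y$ and $1-f^k\le2y$. The first term is thus at most $Cv_j(f)$, and integrating the slope gives (4).

Clearly $v_j\le1$. Since $b_{j+1}\ge\frac54b_j$, for each $f$ the sum $\sum_jv_j(f)$ is bounded by three geometric series: one for the low blocks, one for the high blocks with $y\le1$, and one for those with $y>1$. So $\sum_jv_j(f)\le C$, and integration gives $\sum_j\sigma_j\le C$. $\square$

## A.4 Proof of Lemma 3

For $a>0$ and $G,G'\in[0,1]$, we have $|G^a-G'^a|\le\max(1,a)|G-G'|^{\min(1,a)}$. Apply this with $a=(m-1)/k$ and $a=m/k$, both of which are at most $N$. We get
$$|h_n(f)-h_n(g)|\le2N^2|f^k-g^k|^{\alpha_\ell(n)}\le2N^2|\theta_\ell(f)-\theta_\ell(g)|^{\alpha_\ell(n)},$$
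because $\sin^2$ is $1$-Lipschitz. Integrate and use the concavity of $z\mapsto z^{\alpha_\ell(n)}$. $\square$

# B Regret analysis of Optimistic-Bands

We treat `OB` and `OB-U` together, the latter always under Assumption 2. The letter $s$ ranges over $1,2,4,\dots$, and integrals are over $x\in[0,1]$. If $H=0$, there is no search and we set $L=0$.

An epoch of length $s$ starts at a round $t\ge s$. Stage $q\ge1$ lasts twice as long as stage $q-1$. Therefore **every operation other than stage 0 that starts at round $t$ is contained in $[t,3t]$**.

## B.1 Auxiliary results

Suppose that block $j$ ever runs an epoch of length $s$, with arm $\ell$ and estimate $\widehat F$. We then define
$$\xi_{j,s}(x)=\sqrt s\,d_\ell(\widehat F(x),F(x)).$$
Otherwise we set $\xi_{j,s}\equiv0$. The arm and the length of an epoch are fixed when it starts. Lemma 1, applied conditionally on the history at that time, gives
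$$\mathbb P(\xi_{j,s}(x)\ge z)\le2e^{-z^2/3}.\tag{10}$$
No independence between these variables will be used.

Let $\mathcal G_t$ be the event that $\int\xi_{j,s}\le5\sqrt{\log(2Nt)}$ for all $j$ and all $s\le t$.

**Lemma 4** (Elimination is safe). *We have $\mathbb P(\mathcal G_t^c)\le t^{-3}$. On $\mathcal G_t$, at a decision in round $t$, the leader (if there is one) satisfies $|\widehat r_\ell(n)-r(n)|\le\beta_t(n)$ for all $n$, and $n^*$ is eligible.*

*Proof.* By (7), (10) and a union bound, $\mathbb P(\mathcal G_t^c)\le3Nt(2Nt)^{-25/6}\le t^{-3}$. The error bound is Lemma 3. It implies that every dismissed arm $n$ has $r(n)<r(\ell)$. Such an arm is not $n^*$. Under Assumption 2, it cannot lie between $\ell$ and $n^*$ either. $\square$

Let $\mathcal E$ be the event that every search returns an answer with the property in Fact 1. If $H\ge1$, stage $q$ starts at a round $t$ with $2^q\le t\le T_0$. So there are at most $2T_0$ searches, and $\mathbb P(\mathcal E^c)\le1/(2T_0)$.

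**Lemma 5** (Caps). *There are deterministic functions $\phi_1,\dots,\phi_H\ge0$ with $\sum_j\int\phi_j\le C$ such that the following hold on $\mathcal E$.*

*(i) At every decision, $h_n(F(x))\le Q_{j,t}(x)$ for all $j$, $n\in B_j$ and $x\in[0,1)$.*

*(ii) If an epoch of a high block $j$ starts at a round $t\le T_0$, then $Q_{j,t}^{1/3}\le\phi_j$ on $[0,1)$.*

*Proof.* Only high blocks and $t\le T_0$ need attention. Put $y_j(x)=b_j(1-F(x))$. This is nonincreasing in $x$, and $y_{j+1}\ge\frac54y_j$. The biases in a search at $x$ satisfy
$$\tfrac{40}{41}\big(1-e^{-y_j(x)}\big)\le\pi_j\le y_j(x).$$
A correct answer $i$ thus has $y_i(x)\le2$ if $i\ge1$, and $y_{i+1}(x)\ge1/3$ if $i<H$. Consequently, for $j\in[H]$,
$$y_j(x)\le2\,(4/5)^{i-j}\ \text{ if }j\le i,\qquad y_j(x)\ge\tfrac13(5/4)^{j-i-1}\ \text{ if }j>i.\tag{11}$$
These bounds also hold for $x=1$ and $i=H$.

*(i)* Let $x\in[x_a,x_{a+1})$. By (2),
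$$h_n(F(x))\le\min\{1,\ \tfrac54y_j(x_a),\ 1/y_j(x_{a+1})\}.$$
By (11), the right side is at most $Q_{j,t}(x)$, whichever term attains the maximum in the definition of the cap.

*(ii)* Let $\iota(x)=\#\{j\in[H]:y_j(x)\le1\}$, a deterministic nondecreasing function. Since $2(4/5)^4<1<\frac13(5/4)^5$, (11) gives $|i_a-\iota(x_a)|\le5$. Put $\mu=(4/5)^{1/3}$ and $w_j=\int\mu^{|j-\iota(x)|}\,\mathrm dx$. Then $w_j>0$ and $\sum_jw_j\le C$. On each cell $[x_a,x_{a+1})$ of stage $q$, define
$$\phi_{j,q}(x)=3\max\{\mu^{|j-z|}:\iota(x_a)\le z\le\iota(x_{a+1})\}.$$
These functions are deterministic. They are nonincreasing in $q$, because the cells are nested. As $4^{1/3}\mu^{-5}<3$, the cap of stage $q$ satisfies $Q_{j,t}^{1/3}\le\phi_{j,q}$.

The function $z\mapsto\mu^{|j-z|}$ has total variation $2$, and the intervals $[\iota(x_a),\iota(x_{a+1})]$ have disjoint interiors. Its oscillations over these intervals therefore sum to at most $2$, which gives
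$$\int\phi_{j,q}\le3w_j+6\cdot2^{-q}.$$
If an epoch with arm $n\in B_j$ starts at $t\le T_0$ while the last stage is $q$, then
$$9\cdot2^{-q}<U_t(n)\le\int\min(Q_{j,t},1)\le\int Q_{j,t}^{1/3}\le3w_j+6\cdot2^{-q}.$$
So $2^{-q}<w_j$. Let $q_j$ be the least nonnegative integer with this property, and set $\phi_j=\phi_{j,q_j}$. Then $Q_{j,t}^{1/3}\le\phi_{j,q}\le\phi_j$ and $\int\phi_j\le9w_j$. $\square$

Let $j^*$ be the block of $n^*$. For each round $u$, define
$$D_u=4\max_{s\le u}\ s^{-1/2}\int\Big(\xi_{j^*,s}(x)-3\sqrt{\log(u/s)}\Big)_+\mathrm dx.$$

**Lemma 6** (Underestimation). *We have $\mathbb ED_u^4\le Cu^{-2}$. Consider a decision in round $t$, and suppose that $t>T_0$ or that $\mathcal E$ holds. Then $U_t(n^*)\ge r^*-D_u$ for all $u\in[t,3t]$.*

*Proof.* For $a\ge0$, (10) gives
$$\mathbb E(\xi_{j^*,s}(x)-a)_+^4\le\int_0^\infty8z^3e^{-(a^2+z^2)/3}\,\mathrm dz\le Ce^{-a^2/3}.$$
Bounding the maximum by a sum and using Jensen's inequality, we get $\mathbb ED_u^4\le C\sum_{s\le u}s^{-2}(s/u)^3\le Cu^{-2}$.

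Under the stated condition, the cap is at least $h_{n^*}(F(x))$. If block $j^*$ has no completed epoch, it follows that $U_t(n^*)\ge r^*$. Otherwise, let its last epoch have arm $\ell$ and length $s\le t$. The $d_\ell$-distance from $F(x)$ to $I_{j^*,t}(x)$ is
$$s^{-1/2}\Big(\xi_{j^*,s}(x)-3\sqrt{\log(3t/s)}\Big)_+.$$
Apply (3), use $u\le3t$, and integrate. $\square$

To control overestimation, suppose that the last completed epoch of block $j$ has length $s$, and let $\tau\ge t$. Put
$$\zeta_{j,s}^\tau(x)=\xi_{j,s}(x)+3\sqrt{\log(3\tau/s)},\qquad d(x)=s^{-1/2}\zeta_{j,s}^\tau(x).$$
Every point of $I_{j,t}(x)$ is within distance $d(x)$ of $F(x)$. By (4), for $n\in B_j$, the integrand of $U_t(n)$ exceeds $h_n(F)$ by at most $Cv_j(F)d+C\mathbb 1\{j\ge1\}d^{3/2}$. The excess is also at most $Q_{j,t}$. Hence
$$U_t(n)-r(n)\le C\int v_j(F)\,d+C\,\mathbb 1\{j\ge1\}\int\min\{Q_{j,t},d^{3/2}\}.\tag{12}$$

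## B.2 Decomposition of the regret

Consider a round $u$, and let $t$ be the first round of its operation. Call $u$ *exceptional* in any of the following cases.

- It belongs to stage $0$. These rounds cost at most $L$.
- It belongs to another operation and $\mathcal G_t$ fails. The expected cost is at most $\sum_t3t\cdot t^{-3}\le C$.
- It belongs to another operation, $t\le T_0$, and $\mathcal E$ fails. The expected cost is at most $3T_0\,\mathbb P(\mathcal E^c)\le3/2$.
- It belongs to a stage $q+1$ with $2^{-q}\ge r^*/18$. There are at most $72L/r^*$ such rounds, and each costs at most $r^*$.

In total, exceptional rounds have expected regret at most $C\log(H+2)$.

Call a round *regular* if it is not exceptional and $\Delta_{n_u}>2D_u$. In a non-exceptional round, Lemmas 4 and 6 show that the arm $n$ chosen in step 1 has $U_t(n)\ge r^*-D_u$.

If such a round belongs to a stage $q+1$, then $r^*-D_u\le9\cdot2^{-q}<r^*/2$. So $\Delta_{n_u}\le r^*<2D_u$, and the round is not regular. Every regular round therefore belongs to an epoch, and satisfies
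$$0<\Delta_{n_u}\le2\big(U_t(n_u)-r(n_u)\big).\tag{13}$$
Let $R_j(\tau)$ be the expected regret of the regular rounds $u\le\tau$ in block $j$. Since every positive gap is at least $\Delta$,
$$\mathcal R_T\le C\log(H+2)+\sum_{u\le T}\mathbb E\big[2D_u\mathbb 1\{2D_u\ge\Delta\}\big]+\sum_jR_j(T).\tag{14}$$

## B.3 Proof of Theorem 2

By Lemma 6, the middle term of (14) is at most $C\sum_{u\le T}u^{-1/2}\le C\sqrt T$. Set $\phi_j=0$ for low blocks, and put
$$a_j=\sigma_j+\int\phi_j,\qquad\chi_j=\mathbb 1\{j\ge1,\ T>T_0\}.$$
By Lemmas 2 and 5, $\sum_ja_j\le C$. Since $T_0=H^4$, we have $\sum_j\chi_j\le T^{1/4}$.

**First epoch of a block** It lasts one round. If that round is regular, it costs at most $2U_t(n)$ by (13). For a low block, $U_t(n)\le\rho_n\le C\sigma_j$. For a high block, $U_t(n)\le\int\phi_j$ if $t\le T_0$, and $U_t(n)\le1$ otherwise. The cost is thus at most $C(a_j+\chi_j)$.

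**Later epochs** Consider an epoch of length $2s$ that starts at $t\le T$ and contains a regular round. If $j$ is high and $t\le T_0$, then $\mathcal E$ holds, and Lemma 5(ii) gives
$$\min\{Q_{j,t},d^{3/2}\}\le Q_{j,t}^{1/3}\,d\le\phi_j\,d.$$
In all cases, (12) and (13) bound the regret of the regular rounds of this epoch by
$$C\sqrt s\int\big(v_j(F)+\phi_j\big)\,\zeta_{j,s}^T+C\chi_j\,s^{1/4}\int\big(\zeta_{j,s}^T\big)^{3/2}.$$
The weights $v_j(F)+\phi_j$ are deterministic. Taking expectations with (10) and summing over powers of two $s\le T$, we obtain
$$\begin{aligned}R_j(T)&\le C(a_j+\chi_j)+Ca_j\sum_{s\le T}\sqrt{s\log(3T/s)}+C\chi_j\sum_{s\le T}s^{1/4}\log^{3/4}(3T/s)\\&\le Ca_j\sqrt T+C\chi_jT^{1/4}.\end{aligned}$$
Hence $\sum_jR_j(T)\le C\sqrt T$. Finally, $\log(H+2)\le C(1+\log\log(e+N/p))$, and (14) proves the theorem. $\square$

## B.4 Proof of Theorem 3

Since some arm is suboptimal, $N\ge2$. Let $\mathcal H_u$ be the event that

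- $\mathcal G_t$ holds for all integers $t\in[u/(12N),u]$, and
- $D_{u'}<\Delta/2$ for all powers of two $u'\in[u/(12N),2u]$.

By Lemmas 4 and 6 and Markov's inequality,
$$\mathbb P(\mathcal H_u^c)\le CN^2\Delta^{-4}u^{-2}.\tag{15}$$

**Lemma 7** (Late rounds). *There is an absolute constant $C_1\ge4$ with the following property. If $u\ge u_j:=(2N/\Delta)^{C_1\kappa_j}$ and $\mathcal H_u$ holds, then round $u$ does not play a suboptimal arm of $B_j$.*

*Proof.* All search stages end by round $L+3T_0\le CN^4$. We choose $C_1$ large enough that $u\ge u_j$ implies
$$\frac u{12N}>L+3T_0+2,\qquad\omega:=\frac{300N\log(2Nu)}{u\Delta}\le\Big(\frac{\Delta}{2N}\Big)^{24\kappa_j}.$$
Round $u$ then belongs to an epoch that starts at some $t\in[u/3,u]$. At that time, completed epochs cover at least $t/2$ rounds. There are at most $N$ blocks, and the epochs of each block last in total less than twice its longest one. The leader at time $t$ therefore has length $s\ge t/(4N)\ge u/(12N)$. Let $\ell$ be its arm.

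*The arm $\ell$ is optimal.* The leader started at some $t'\in[s,t]$, so $t'>T_0$ and $\mathcal G_{t'}$ holds. Apply Lemma 4, and Lemma 6 with a power of two $u'\in[t',2t']$. They give
$$U_{t'}(\ell)\ge U_{t'}(n^*)>r^*-\Delta/2.$$
This index was computed from an epoch of length $s/2$. By (3) and $\mathcal G_{t'}$,
$$U_{t'}(\ell)-r(\ell)\le4\sqrt{2/s}\cdot8\sqrt{\log(2Nu)}\le10\sqrt\omega<\Delta/2.$$
So $\Delta_\ell<\Delta$, which means that $\ell$ is optimal. In particular $\ell\le n^*$, and $\rho_\ell\ge r^*\ge\Delta$ by (2).

*Suboptimal arms are ineligible.* We now have $\beta_t(n)\le2N^2\omega^{\alpha_\ell(n)/2}$ for all $n$. If $\alpha_\ell(n)\ge1/(3\kappa_j)$, it follows that
$$\beta_t(n)\le2N^2\big(\Delta/(2N)\big)^4<\Delta/4.$$
This applies to $n=\ell$, because $\alpha_\ell(\ell)\ge1/2$. By Lemma 4, a suboptimal arm with $\alpha_\ell(n)\ge1/(3\kappa_j)$ therefore satisfies
$$\widehat r_\ell(n)+\beta_t(n)<r(n)+\Delta/2\le r^*-\Delta/2<\widehat r_\ell(\ell)-\beta_t(\ell),$$
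and is dismissed.

For `OB`, every $n\in B_j$ has $n+p-1\ge(b_j+p)/2$, so $\alpha_\ell(n)\ge1/(2\kappa_j)$. For `OB-U`, we have $\ell=n^*$, and each arm adjacent to $\ell$ has $\alpha_\ell(n)\ge1/3$. The adjacent arms are dismissed, so only $n^*$ is eligible. $\square$

By (15) and Lemma 7, the rounds $u\ge u_j$ played in block $j$, summed over all $j$, have expected regret at most
$$\sum_{u\ge(2N/\Delta)^4}\mathbb P(\mathcal H_u^c)\le C.$$
We may thus replace $R_j(T)$ in (14) by $R_j(\tau_j)$, where $\tau_j=\min(T,u_j)$. Note that $\log(3\tau_j)\le C\Lambda_j$ and $\Lambda_j\ge1$.

For $X\ge0$ and $a>0$,
$$\mathbb E[X\mathbb 1\{X\ge a\}]\le\min\{\|X\|_4,\ a^{-3}\|X\|_4^4\}.\tag{16}$$
By Lemma 6, the middle term of (14) is then at most $C\sum_u\min\{u^{-1/2},\Delta^{-3}u^{-2}\}\le C/\Delta$.

Fix a block $j$ that contains a suboptimal arm. Its first epoch costs at most $1$. By (12) and (13), the gap in a regular round $u\le\tau_j$ of its epoch of length $2s$ lies between $\Delta_{(j)}$ and $\max(X_s,Y_s)$, where
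$$X_s=Cs^{-1/2}\int v_j(F)\,\zeta_{j,s}^{\tau_j},\qquad Y_s=Cs^{-3/4}\int\big(\zeta_{j,s}^{\tau_j}\big)^{3/2}.$$
This gap is therefore at most $X_s\mathbb 1\{X_s\ge\Delta_{(j)}\}+Y_s\mathbb 1\{Y_s\ge\Delta_{(j)}\}$. By (10) and Minkowski's integral inequality,
$$\|X_s\|_4\le C\sigma_j(\Lambda_j/s)^{1/2},\qquad\|Y_s\|_4\le C(\Lambda_j/s)^{3/4}.$$
With (16), we get
$$R_j(\tau_j)\le1+C\sum_s\min\Big\{\sigma_j\sqrt{\Lambda_js},\ \frac{\sigma_j^4\Lambda_j^2}{\Delta_{(j)}^3s}\Big\}+C\sum_s\min\Big\{\Lambda_j^{3/4}s^{1/4},\ \frac{\Lambda_j^3}{\Delta_{(j)}^3s^2}\Big\}.$$
Each sum over powers of two is geometric on both sides of the point where its two terms agree. These points are $s=\sigma_j^2\Lambda_j/\Delta_{(j)}^2$ and $s=\Lambda_j\Delta_{(j)}^{-4/3}$. The sums are thus at most $C\Lambda_j\sigma_j^2/\Delta_{(j)}$ and $C\Lambda_j\Delta_{(j)}^{-1/3}$, which proves (5).

To deduce (6), use $\kappa_j\le\kappa$, $\Delta_{(j)}\ge\Delta$ and $\sum_j\sigma_j^2\le C$. There are $J\le C\log(2N)$ blocks, and Young's inequality gives $J\Delta^{-1/3}\le J^{3/2}+1/\Delta$. $\square$

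# C Proof of the lower bounds

Throughout this appendix, $N\ge100p$ and $m=n+p$.

## C.1 Auxiliary result

We use the standard two-point bound, which follows from the Bretagnolle–Huber inequality and the divergence decomposition [13, Theorem 14.2 and Lemma 15.1]. Suppose that all arms of a set $\mathcal A$ have gap at least $\gamma$ under $F_+$, and that all other arms have gap at least $\gamma$ under $F_-$. Then
$$\mathcal R_T(F_+)+\mathcal R_T(F_-)\ge\frac{\gamma T}4\exp\Big(-\sum_n\mathbb E_+[T_n]\,K_n\Big).\tag{17}$$
Here $T_n$ counts the plays of arm $n$, and $K_n$ is the Kullback–Leibler divergence of its feedback law under $F_+$ from that under $F_-$.

The win indicator is independent of the highest value, and its law does not depend on $F$. So $K_n$ is at most the $\chi^2$-divergence between the laws with c.d.f.s $F_+^m$ and $F_-^m$.

## C.2 Bernoulli values

**The doubly logarithmic term** Let $I=\lfloor\log_{100}(N/p)\rfloor\ge1$ and $\nu_i=100^ip$ for $i\in[I]$. In instance $i$, values are Bernoulli with mean $1/\nu_i$. Then
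$$r(\nu_i)=(1-1/\nu_i)^{\nu_i+p-1}\ge0.99/e>0.35.$$
By (2), $r(n)\le0.1$ outside the interval $(\nu_i/10,10\nu_i)$. These $I$ intervals are disjoint.

The feedback takes three values. Over all feedback sequences, a deterministic algorithm can thus play at most $1+3+\dots+3^{t-1}\le3^t/2$ distinct arms in its first $t$ rounds. Take $t=\min\{T,\lfloor\log_3I\rfloor\}$. At least half of the intervals contain none of these arms, so the regret averaged over $i$ is at least $t/8$. Averaging over the internal randomness extends this to all algorithms:
$$\max_i\mathcal R_T\ge\tfrac18\min\{T,\lfloor\log_3I\rfloor\}.\tag{18}$$

**The term $\sqrt T/p$** Let $\varepsilon=1/(2\sqrt T)$, and let $F_\pm$ equal $f_\pm=\frac p{p+1}e^{\mp\varepsilon/p}$ on $[0,1)$. Each $f_\pm$ is of the form $e^{-\lambda/p}$ with $\lambda\in[\log2-\frac12,\frac32]$. Hence $r(p)\ge(1-e^{-\lambda})e^{-2\lambda}\ge c$.

The ratio $r(n+1)/r(n)=(1+1/n)f_\pm$ decreases in $n$, and equals $e^{\mp\varepsilon/p}$ at $n=p$. So (17) applies with $\mathcal A=\{n>p\}$ and $\gamma=c\varepsilon/p$. Moreover,
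$$K_n\le\frac{(f_-^m-f_+^m)^2}{f_-^m(1-f_-^m)}\le\frac{(2\varepsilon m/p)^2f_-^m}{1-f_-^m}\le C\varepsilon^2.$$
One of the two instances therefore has regret at least $c\sqrt T/p$.

We combine the two bounds. If $I\ge3$, then $\log\log(e+N/p)\le C\lfloor\log_3I\rfloor$, and (18) gives the doubly logarithmic term. If $I\le2$, that term is bounded, and it suffices to show that the first round costs a constant. Consider the Bernoulli means $1/(2p)$ and $1/(100p)$.

- For the first, $r(p)\ge1/(2e)$, while $r(n)\le5e^{-5}$ for $n\ge10p$ by (2).
- For the second, all arms $n\le10p$ have gap at least $1/4$.

So the first round has expected regret at least $c$ in one of these two instances.

Bernoulli rewards with mean in $(0,1)$ are unimodal, because $r(n+1)/r(n)$ is decreasing. The maximizer is unique for all but finitely many means, and $\mathcal R_T$ is continuous in the mean. Imposing Assumption 2 thus leaves the supremum unchanged. This proves the Bernoulli statement in Theorem 4(a).

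## C.3 A reward with two peaks

Call an arm *small* if $n\le N/2$, and *large* otherwise. Put
$$g=1-\frac1{2N},\qquad f_\lambda=e^{-\lambda/p}\ \ (\lambda\ge2),\qquad\eta=e^{-N/(2p)}\le e^{-50}.$$
Let $F_{\lambda,z}$ equal $f_\lambda$ on $[0,z)$ and $g$ on $[z,1)$. By (1), its reward is
$$r(n)=z\,h_n(f_\lambda)+(1-z)\,h_n(g).$$
We use three facts.

1. The sequence $h_n(g)$ is strictly increasing on $[N]$. It is at most $\frac14e^{-1/4}<0.2$ on small arms, and $h_N(g)\ge\frac12e^{-1/2}(1-\frac p{2N})>0.3$.
2. We have $\partial_\lambda\log h_n(f_\lambda)=-\frac{m-1}p+\frac1{p(e^{\lambda/p}-1)}\in[-\frac mp,-\frac12]$. For $\lambda\le3$, it follows that $h_p(f_\lambda)\ge h_p(f_3)\ge(1-e^{-3})e^{-6}>0.002$.
3. For a large arm, $y=n\lambda/p\ge\max(N/p,m/p)$. Hence $h_n(f_\lambda)\le ye^{-y}\le\eta$ and $|\partial_\lambda h_n(f_\lambda)|\le y^2e^{-y}\le3\eta$.

**Balancing the peaks** Choose $\lambda_0\in[2.5,3]$ such that no three of the points $(h_n(g),h_n(f_{\lambda_0}))$ are collinear. This excludes only finitely many values. Indeed, for $n_1<n_2<n_3$, the collinearity determinant is a polynomial in $f_{\lambda_0}$ whose leading coefficient is $\pm n_3(h_{n_1}(g)-h_{n_2}(g))\ne0$.

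With $\lambda=\lambda_0$, the best large arm beats all small arms at $z=0$, and arm $p$ beats all large arms at $z=1$. Fix $z\in(0,1)$ at which the best small arm and the best large arm have the same reward $r_0$. By the choice of $\lambda_0$, these two are the only optimal arms. Also,
$$r_0\ge\max\{0.002z,\ 0.3(1-z)\}\ge0.001.$$

**Perturbation** For $\varepsilon\in(0,1/2]$, let $F_\pm=F_{\lambda_0\pm\varepsilon,z}$. For a small arm, put $B=(1-z)h_n(g)$. Then $B\le2r_0/3$ by fact 1, and $zh_n(f_{\lambda_0})\le r_0-B$. By fact 2, its reward under $F_+$ is at most
$$(r_0-B)e^{-\varepsilon/2}+B\le r_0-r_0\varepsilon/9.$$
Under $F_-$, the small arm that was optimal has reward at least
$$(r_0-B)e^{\varepsilon/2}+B\ge r_0+r_0\varepsilon/6.$$
By fact 3, the rewards of large arms move by at most $3\eta\varepsilon\le r_0\varepsilon/18$. So (17) applies with $\mathcal A$ the set of small arms and $\gamma=c_1\varepsilon$, where $c_1=1/18000$.

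Write $f_\pm=f_{\lambda_0\pm\varepsilon}$. The highest value equals $0$, $z$ or $1$ with probabilities $f_\pm^m$, $g^m-f_\pm^m$ and $1-g^m$. Since $f_-\le e^{-2/p}$ and $g\ge e^{-1/p}$, we have $g^m-f_-^m\ge f_-^m$. Therefore
$$K_n\le\frac{2(f_-^m-f_+^m)^2}{f_-^m}\le8\varepsilon^2(m/p)^2e^{-2m/p}\le8\varepsilon^2e^{-m/p}.\tag{19}$$

**Proof of Theorem 4(a)** Take $\varepsilon=1/(2\sqrt T)$. By (17) and (19), one of $F_\pm$ has regret at least $c\sqrt T$. Together with Appendix C.2, this proves (a).

**Proof of Theorem 4(b)** Take $\varepsilon=\Delta_0/c_1$. As $\varepsilon\to0$, the gaps of all arms other than the two balanced ones stay bounded away from zero. The rewards of the two balanced arms differ by at least $c_1\varepsilon$. So both $F_+$ and $F_-$ have $\Delta\ge\Delta_0$ when $\Delta_0$ is small enough in terms of $N$ and $p$.

Let $T=\lceil1/(\eta\varepsilon^2)\rceil$ and $X=\varepsilon\max\{\mathcal R_T(F_+),\mathcal R_T(F_-)\}$. Under $F_+$, the expected number of plays of small arms is at most $\mathcal R_T(F_+)/(c_1\varepsilon)$. For large arms, (19) gives $K_n\le8\eta\varepsilon^2$. Thus
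$$\sum_n\mathbb E_+[T_n]K_n\le8X/c_1+16,$$
and (17) yields
$$2X\ge\frac{c_1}4\exp\Big(\frac N{2p}-\frac{8X}{c_1}-16\Big).$$
Either $8X/c_1\ge N/(4p)$, or this inequality gives $X\ge ce^{N/(4p)}$. In both cases $X\ge cN/p$. One of the two instances therefore has $\mathcal R_T\ge cN/(p\Delta_0)$. $\square$
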